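# The Exact Minimax Uniform Error of Regression Estimates under Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider a regression function in a known Hölder ball of order $\beta$ on $\mathbb R^d$. The loss is the supremum norm over a cube near which the design density is continuous and positive. The errors are conditionally centred and may depend on the covariate in any way. Their size obeys a known condition which is convex, closed, uniformly integrable and stable under shrinking and small shifts. An example is a bound on the $s$-th conditional moment, for any $s>1$.

We find the minimax error up to a factor $1+o(1)$, both in probability and with probability one. A confidence band valid at all sample sizes at once has asymptotically this half-width. Thus the Gaussian theorems of Korostelev (1993) and Donoho (1994) extend to errors which may have infinite variance. We also show that one can adapt in rate to an unknown tail condition, but not to the tails and the smoothness together, and that linear estimates lose a power of $n$ when $s<2+d/\beta$.

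## I. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. Write $g$ for the density of $X$, and put $r(x)=E(Y|X=x)$ and $\varepsilon=Y-r(X)$. The Nadaraya–Watson estimate of $r(x)$ is the root $y$ of

$$\sum_{m=1}^n K\Big(\frac{x-X_m}{b}\Big)(Y_m-y)=0. \tag{1}$$

Mack and Silverman (1982) obtained weak and strong uniform rates for (1) when $d=1$, controlling the tails of $Y$ only through a bound on its $s$-th conditional moment. For twice differentiable $r$ they need $s>5/2$. Einmahl and Mason (2005) gave multivariate results of this kind which are uniform in the bandwidth. Behind this work lies a more basic question: if nothing is known of the errors except such a bound, how small can the uniform error be made, and by what method?

Stone (1982) found the optimal rate for light tails. For normal errors the exact constant was obtained by Korostelev (1993) when $\beta\le1$, and by Donoho (1994) for general $\beta$ in white noise. Bertin (2004a, b) and Gaïffas (2007) treated random designs and multivariate classes. For heavy tails, rates in integrated norms have been studied by Kuchibhotla and Patra (2022), Baraud and Maillard (2025), and Li and Neykov (2026), among others. We know of no determination of the minimax uniform error under a moment condition alone.

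We answer the question for a whole family of tail conditions. Suppose that the conditional law of $|\varepsilon|$ always lies in a set $\mathcal M$ satisfying (C2) below. Define

$$\Psi(\lambda)=\sup_{\nu\in\mathcal M}\int\big(\sqrt{1+\lambda^2y^2}-1\big)\,d\nu(y),\qquad H(\mu)=\sup_\lambda\{\lambda\mu-\Psi(\lambda)\}. \tag{2}$$

Let $r$ be bounded, with Hölder seminorm $[r]\le L$ of order $\beta$. Let $g_0$ be the minimum of $g$ on the cube $J$ where the error is measured. Put

$$I(\rho)=\inf\Big\{\int H(\varphi(x))\,dx:\ [\varphi]\le L,\ \varphi(0)=\sup|\varphi|=\rho\Big\}, \tag{3}$$

$$\rho_n=\inf\big\{\rho\in(0,1):\ n g_0 I(\rho)\ge (d/\beta)\log(1/\rho)\big\}. \tag{4}$$

Theorem A states that the minimax uniform error is $(1+o(1))\rho_n$. No regular variation of the tails is needed. Under an $s$-th moment bound with $s\ge2$ we recover the Gaussian constant. For $1<s<2$ both the rate and the extremal problem change (Theorem B).

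One nonlinearity, the inverse hyperbolic sine, is optimal for every $\mathcal M$. When $\beta\le1$ it suffices to replace (1) by

$$\sum_{m=1}^n \operatorname{arsinh}\{\lambda_n(x-X_m)\,(Y_m-y)\}=0 \tag{5}$$

for a suitable weight function $\lambda_n$, and to solve on a grid. Under an $s$-th moment bound with $1<s<2$, the weight is a rescaling of the kernel $(1-|x|^\beta)_+^{1/(s-1)}$.

Theorem C concerns adaptation. Theorem D shows that below the threshold $5/2$ of Mack and Silverman every linear estimate is suboptimal, although the best rate does not deteriorate until $s<2$.

Several of our ideas come from earlier work. Logarithmic influence functions for estimating a mean are due to Catoni (2012). The case of infinite variance was studied by Devroye et al. (2016), Chen et al. (2021) and Bhatt et al. (2022), and the constant $c_s$ of Sect. III occurs in the last of these. Wang and Ramdas (2023) used the associated supermartingales for confidence sequences. Inverting tests on residuals at many scales follows Dümbgen and Spokoiny (2001) and Davies et al. (2009). The role of the Hellinger affinity in convex problems goes back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Our positive results on adaptation use the principle of Lepski (1991), and Liu and Gao (2019) proved an analogue of the negative one for contaminated densities.

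Three restrictions should be kept in mind. The exact constant is attained with $\mathcal M$ and the Hölder ball known. Boundary effects are excluded. The lower bounds in Theorem A use error laws which vary with $x$ and need not have densities.

Section II contains the constructions, and Sect. III the theorems.

## II. Some Preliminaries

Fix $\beta,L,B>0$, and let $k$ be the largest integer strictly below $\beta$. For $f\in C^k(\mathbb R^d)$ put

$$[f]=\sup_{x\ne y}\frac{|\nabla^kf(x)-\nabla^kf(y)|}{|x-y|^{\beta-k}},\qquad \|f\|=\sup_J|f|.$$

Let $\Sigma=\Sigma(\beta,L,B)$ consist of those $f$ with $[f]\le L$ and $|f|\le B$ on $\mathbb R^d$. This set is convex, symmetric and compact under locally uniform convergence. By compactness, the suprema and selections made below can be taken measurable. We assume throughout:

**(C1)** $J$ is a closed cube, $g$ is continuous on a neighbourhood of $J$, and $g_0=\min_Jg>0$.

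**(C2)** $\mathcal M$ is a nonempty set of laws on $[0,\infty)$ such that

(a) $\mathcal M$ is convex and weakly closed;

(b) $\mathcal M$ is uniformly integrable;

(c) for some $y_0>0$, if $\xi$ has its law in $\mathcal M$, $0\le\delta\le1$ and $0\le\xi'\le(1-\delta)\xi+\delta y_0$, then $\xi'$ has its law in $\mathcal M$.

Examples are the conditions $E\xi^s\le\sigma^s$ and $P(\xi>y)\le(\sigma/y)^s$ for all $y$, where $s>1$. Another is $E\Phi(\xi)\le1$, for any convex increasing $\Phi$ with $\Phi(0)=0$ and $\Phi(y)/y\to\infty$.

Let $\mathcal P=\mathcal P(\Sigma,\mathcal M)$ be the set of laws of $(X,Y)$ for which $X$ has density $g$, $r\in\Sigma$, and the law of $|\varepsilon|$ given $X=x$ belongs to $\mathcal M$ for every $x$. Constants $c,C$ and order terms are uniform over $\mathcal P$. We treat in turn

(i) the sequence $\rho_n$;

(ii) a confidence region and its diameter;

(iii) least favourable distributions.

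**Lemma 1.** *$H$ is even, convex and positive away from $0$, and $H(t\mu)\ge t^2H(\mu)$ for $t\ge1$. For $|\mu|\le y_0/2$ the supremum defining $H(\mu)$ is attained at a point $\Lambda(\mu)$ with the sign of $\mu$. For these $\mu$ we have $|\Lambda(\mu)|\le C|\mu|$ and $H(\mu)\le C\mu^2$.*

*Proof.* Since $\sqrt{1+u^2}-1\le\min(|u|,u^2)$, condition (b) gives $\Psi(\lambda)=o(\lambda)$ as $\lambda\to0$. Hence $H(\mu)>0$ for $\mu\neq0$. Concavity of the square root gives $\Psi(t\lambda)\le t^2\Psi(\lambda)$, and therefore $H(t\mu)\ge t^2H(\mu)$.

By (c), $\mathcal M$ contains the point mass at $y_0$, so $\Psi(\lambda)\ge\sqrt{1+\lambda^2y_0^2}-1$. Thus $\lambda\mu-\Psi(\lambda)<0$ when $|\lambda|>2|\mu|/(y_0^2-\mu^2)$. The remaining assertions follow. ∎

We take the maximizer of least modulus, and put $\Lambda(\mu)=0$ for $|\mu|>y_0/2$. Then $\Lambda$ is odd and measurable.

Fix a smooth $\chi$ supported in the unit ball with $0\le\chi\le\chi(0)=1$, and write $\chi_R(y)=\chi(y/R)$.

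**Lemma 2.** (a) *Suppose $[f]\le1$ and $|f|\le2$ on the ball $|y|\le R$, where $R\ge1$. On that ball the derivatives of $f$ up to order $k$ are bounded by $C_0=C_0(\beta,d)$, and $|f(y)-f(y')|\le C_0|y-y'|^{\min(\beta,1)}$. Moreover $[f\chi_R]\le[f]+\eta_R$, where $\eta_R\to0$ as $R\to\infty$, independently of $f$.*

(b) *There is $R_0=R_0(\beta,d)$ with the following property. Let $U_v$ be disjoint cubes, and let $\varphi_v\in\Sigma$ satisfy $|\varphi_v|\le Lh_v^\beta$. If the support of each $\varphi_v$ is at distance at least $R_0h_v$ from the complement of $U_v$, then $\sum_v\pm\varphi_v\in\Sigma$.*

(c) *Let $\varphi\in\Sigma$, $\|\varphi\|\ge\rho>0$ and $b>0$. There is a point $x_*$ within distance $b\log_2(B/\rho)$ of $J$ such that $|\varphi(x_*)|\ge\|\varphi\|$, and $|\varphi(x)|\le2|\varphi(x_*)|$ whenever $|x-x_*|\le b$.*

*Proof.* (a) On each unit ball, $f$ differs from a polynomial of degree $k$ by a bounded amount. Equivalence of norms on polynomials gives the first assertions. For $|y|\le R$ and any $y'$,

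$$|\chi_R(y)\nabla^kf(y)-\chi_R(y')\nabla^kf(y')|\le[f]\,|y-y'|^{\beta-k}+C_0|\chi_R(y)-\chi_R(y')|.$$

The last term is at most $C(|y-y'|/R)^{\beta-k}$. The other terms in Leibniz's formula for $\nabla^k(f\chi_R)$ have supremum and Lipschitz constant $O(1/R)$.

(b) By (a) and scaling, $|\nabla^k\varphi_v|\le C_0Lh_v^{\beta-k}$. For large $R_0$ this implies $|\nabla^k\varphi_v(x)|\le\frac12L|x-y|^{\beta-k}$ for all $y\notin U_v$. At most two summands contribute at any pair $x,y$, so finite sums lie in $\Sigma$. Infinite sums do so by compactness.

(c) Start from a maximizer of $|\varphi|$ on $J$. As long as possible, move a distance at most $b$ to a point where $|\varphi|$ is more than twice as large. There can be at most $\log_2(B/\rho)$ moves. ∎

Put $h=h(\rho)=(\rho/L)^{1/\beta}$ and $\mathcal F=\{f:[f]\le1,\ f(0)=\sup|f|=1\}$. Then

$$I(\rho)=h^d\inf_{f\in\mathcal F}\int H(\rho f(y))\,dy.$$

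The class $\mathcal F$ contains $\chi_R$ for large $R$, and each of its members is at least $1/2$ on a fixed ball. With constants depending only on $\beta$ and $d$, we therefore have

$$c\,h^dH(\rho/2)\le I(\rho)\le C\,h^dH(\rho),\qquad I(t\rho)\ge t^2I(\rho)\quad(t\ge1). \tag{6}$$

It follows that $\rho_n$ is positive and decreases to $0$. Write $\ell_n=(d/\beta)\log(1/\rho_n)$ and $h_n=h(\rho_n)$. Letting $\rho$ tend to $\rho_n$ from either side in (4), and using (6), we obtain

$$ng_0I(t\rho_n)\ge t^2\ell_n,\qquad ng_0I(\rho_n/t)\le t^{-2}\ell_n\qquad(t>1). \tag{7}$$

In particular, changing $g_0$ changes $\rho_n$ by at most a bounded factor. From (6), (7) and Lemma 1 we get $nh_n^d\rho_n^2\ge c\ell_n$. Thus

$$\log h_n^{-d}=\ell_n+O(1),\qquad h_n\ge c\,n^{-1/(2\beta+d)}. \tag{8}$$

We now construct the confidence region. A *pattern* is a finitely supported map $p:\mathbb Z^d\to\mathbb Z$. Give the patterns positive weights $w(p)$ with finite sum. For $\tau=(i,j,z,p)$, where $i,j$ are positive integers and $z\in\mathbb Z^d$, define

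$$u_\tau(x)=2^{-i}p(\lfloor2^jx\rfloor-z),\qquad\lambda_\tau(x)=\Lambda(u_\tau(x)),$$

$$w_\tau=c\,i^{-2}j^{-2}\,2^{-jd}(1+2^{-j}|z|)^{-d-1}w(p),$$

where $c$ makes $\sum_\tau w_\tau=1$. The function $u_\tau$ is constant on dyadic cubes of *level* $j$, that is, of side $2^{-j}$. Write $\psi=\operatorname{arsinh}$, and put

$$S_n(f,\tau)=\sum_{m=1}^n\Big[\psi\{\lambda_\tau(X_m)(Y_m-f(X_m))\}-\Psi(\lambda_\tau(X_m))\Big],$$

$$Z_n(f)=\sum_\tau w_\tau e^{S_n(f,\tau)},\qquad\mathcal C_n(\alpha)=\{f\in\Sigma:Z_n(f)\le1/\alpha\}.$$

The statistic $Z_n$ depends on $\mathcal M$, but not on $\Sigma$, $g$ or $J$.

**Proposition 1.** *For every $P\in\mathcal P$ and $0<\alpha<1$,*

$$P\{r\in\mathcal C_n(\alpha)\text{ for all }n\}\ge1-\alpha.$$

*Proof.* Since $e^{\psi(u)}=u+\sqrt{1+u^2}$, we have

$$E(e^{\psi(\lambda\varepsilon)}\mid X)\le1+\Psi(\lambda)\le e^{\Psi(\lambda)}. \tag{9}$$

Hence $Z_n(r)$ is a nonnegative supermartingale starting at $1$, and the maximal inequality applies. ∎

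The next lemma shows that a bounded number of tests at each location captures all the information measured by $I$.

**Lemma 3.** *Let $t>1$. There is a finite set of patterns, and for each small $\rho$ there are $i,j$ with $2^{-i}\asymp\rho$ and $2^{-j}\asymp h=h(\rho)$, such that the following holds. If $\varphi\in\Sigma$ and $\|\varphi\|\ge t^3\rho$, then some $u=u_{(i,j,z,p)}$, with $p$ in the finite set, satisfies*

$$|u|\le2t^2\rho,\qquad \varphi/u\ge t\ \text{ wherever }u\ne0,\qquad\int H(u)\ge I(\rho).$$

*The point $2^{-j}z$ and the support of $u$ lie within $\sqrt h$ of $J$.*

*Proof.* Choose $R\ge1$ with $t^{-3}+\eta_R\le1$. Take $x_*$ from Lemma 2(c) with $b=(R+1)h$, and put $f(y)=\varphi(x_*+hy)/\varphi(x_*)$. Then $[f]\le t^{-3}$, $f(0)=1$, and $|f|\le2$ for $|y|\le R+1$. By Lemma 2(a), $[f\chi_R]\le1$.

Translate $f\chi_R$ so that its modulus is largest at the origin, and divide by its value there. That value has modulus at least $1$, so the result lies in $\mathcal F$. Consequently $\varphi_0=\rho\varphi/|\varphi(x_*)|$ satisfies

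$$\int_{|x-x_*|\le Rh}H(\varphi_0)\ge I(\rho),\qquad|\varphi|\ge t^3|\varphi_0|. \tag{10}$$

Let $\delta>0$ be small. By Lemma 2(a) there is $\theta=\theta(\delta)$ such that $\varphi_0$ oscillates by at most $\delta^2\rho$ on any cube of side at most $\theta h$ which meets the ball in (10). Choose $i,j$ with

$$\delta^2\rho/2<2^{-i}\le\delta^2\rho,\qquad\theta h/2<2^{-j}\le\theta h.$$

Retain those cubes $Q$ of level $j$ which meet the ball and have $s_Q=\sup_Q|\varphi_0|\ge\delta\rho$. On such a cube $\varphi_0$ has constant sign and $|\varphi_0|\ge(1-\delta)s_Q$. Let $u$ on $Q$ be a multiple of $2^{-i}$ with this sign and with $ts_Q\le|u|\le(t+\delta)s_Q$. Put $u=0$ elsewhere.

If $\delta$ is small, then $|u|\le t^2|\varphi_0|$, which gives the first two assertions. By Lemma 1, $H(\delta\rho)\le4\delta^2H(\rho/2)$. Hence (10) and (6) give

$$\int H(u)\ge t^2\{I(\rho)-C(Rh)^dH(\delta\rho)\}\ge t^2(1-C'R^d\delta^2)I(\rho)\ge I(\rho)$$

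for small $\delta$. With $z=\lfloor2^jx_*\rfloor$, the values and the support of the pattern are bounded independently of $\rho$ and $\varphi$. Finally, the distances from $J$ are $O(h\log(1/\rho))=o(\sqrt h)$. ∎

**Proposition 2.** *Let $\alpha_n\in(0,1)$ satisfy $\log(1/\alpha_n)=o(\ell_n)$. For every $t>1$,*

$$\sum_n\sup_{P\in\mathcal P}P\{\|f-f'\|\ge2t^4\rho_n\text{ for some }f,f'\in\mathcal C_n(\alpha_n)\}<\infty.$$

*Proof.* We use Lemma 3 with $\rho=t\rho_n$. Choose $\delta>0$ with $(1-\delta)t>1$, and then $T$ with $\nu(T,\infty)\le\delta/2$ for all $\nu\in\mathcal M$. Let $N_Q$ be the number of design points in $Q$.

Let $G_n$ be the event that every cube $Q$ of level $j$ within $\sqrt h$ of $J$ has $N_Q\ge(1-\delta)ng_0|Q|$, and that a proportion at least $1-\delta$ of its points have $|\varepsilon_m|\le T$. Binomial tail bounds give $P(G_n^c)\le Ch_n^{-d}\exp(-cnh_n^d)$ for large $n$. This is summable by (8).

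Suppose that $G_n$ occurs, that $f,f'\in\mathcal C_n(\alpha_n)$, and that $\varphi=(f-f')/2$ has $\|\varphi\|\ge t^3\rho$. Take $u=u_\tau$ from Lemma 3, and let $\tau'$ be $\tau$ with the sign of its pattern reversed. By (8), both $\log(1/w_\tau)$ and $\log(1/w_{\tau'})$ equal $\ell_n+O(\log\ell_n)$. Therefore

$$S_n(f',\tau)+S_n(f,\tau')\le(2+o(1))\ell_n. \tag{11}$$

Write $\lambda_m=\lambda_\tau(X_m)$. By the mean value theorem, the left side equals

$$2\sum_m\Big\{\frac{\lambda_m\varphi(X_m)}{\sqrt{1+\zeta_m^2}}-\Psi(\lambda_m)\Big\},\qquad|\zeta_m|\le|\lambda_m|(|\varepsilon_m|+2B).$$

Here $\lambda_m\varphi(X_m)\ge t\lambda_mu(X_m)\ge0$. Also $\lambda_m=O(\rho_n)$, so $\zeta_m=o(1)$ whenever $|\varepsilon_m|\le T$. Both $u$ and $\lambda=\Lambda(u)$ are constant on each $Q$. For large $n$, the points in $Q$ thus contribute at least

$$2N_Q\{(1-o(1))(1-\delta)t\lambda u-\Psi(\lambda)\}\ge2N_QH(u).$$

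Summing over $Q$ and using (7), we find that the left side of (11) is at least

$$2(1-\delta)ng_0I(t\rho_n)\ge2(1-\delta)t^2\ell_n.$$

This contradicts (11) for large $n$. ∎

For $\beta\le1$ there is a simpler procedure. The infimum in (3) is then attained at $(\rho-L|x|^\beta)_+$. Hence $I$ is continuous near $0$, and $ng_0I(\rho_n)=\ell_n$ for large $n$. Put

$$\lambda_n(x)=\Lambda\{(\rho_n-L|x|^\beta)_+\}.$$

At the points of a grid in $J$ of mesh $h_n/\ell_n$, let $\tilde r_n$ be the root of (5), or $0$ if all weights vanish. Elsewhere use the value at a nearest grid point.

**Proposition 3.** *If $\beta\le1$, then $\sup_{\mathcal P}P\{\|\tilde r_n-r\|>t\rho_n\}\to0$ for every $t>1$.*

*Proof.* Fix a grid point $x$. Write $u=(\rho_n-L|x-X|^\beta)_+$ and $\lambda=\Lambda(u)$. When $u>0$ we have $Y-r(x)-t\rho_n\le\varepsilon-tu$. For $v\ge0$,

$$\sqrt{1+\lambda^2(\varepsilon-v)^2}\le\sqrt{1+\lambda^2\varepsilon^2}+\lambda^2v(|\varepsilon|+v).$$

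Hence, for large $n$,

$$E\big(e^{\psi(\lambda(\varepsilon-tu))}\mid X\big)\le1+\Psi(\lambda)-t\lambda u(1-C\lambda)\le1-\sqrt t\,H(u).$$

By Markov's inequality, the left side of (5) is nonnegative at $y=r(x)+t\rho_n$ with probability at most $\exp\{-(\sqrt t-o(1))\ell_n\}$. That side is decreasing in $y$, and a symmetric bound holds at $r(x)-t\rho_n$. There are $O(\ell_n^de^{\ell_n})$ grid points, and passing to a nearest one costs $o(\rho_n)$. Since $t>1$ is arbitrary, the result follows. ∎

We turn to lower bounds. The next result identifies $H$ with a Hellinger distance, which is why nothing is lost in (9).

**Proposition 4.** *Let $t>1$. For all sufficiently small $|\mu|$ there are laws $P_\mu$ on the line, measurable in $\mu$, with the following properties. Under $P_\mu$, $Y$ has mean $\mu$ and the law of $|Y-\mu|$ lies in $\mathcal M$. The affinity $\omega(\mu)=\int\sqrt{dP_\mu dP_{-\mu}}$ satisfies $1-\omega(\mu)\le H(t\mu)$. For finite products,*

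$$\int\min\Big(d\bigotimes_mP_{\mu_m},\,d\bigotimes_mP_{-\mu_m}\Big)\ge e^{-D-\sqrt{2D}},\qquad D=\sum_m\Big(\frac1{\omega(\mu_m)}-1\Big). \tag{12}$$

*Proof.* Let $P_0$ be the point mass at $0$, and let $P_{-\mu}$ be the reflection of $P_\mu$. Put $\gamma=t^{1/3}$. For small $\mu>0$, let $\bar\mu$ be the integer power of $\gamma$ in $[\gamma^2\mu,\gamma^3\mu)$.

Write $\Psi_\nu(\lambda)$ for the integral in (2). By (C2), $\mathcal M$ is convex and weakly compact. The function $\lambda\bar\mu-\Psi_\nu(\lambda)$ is continuous and affine in $\nu$, and continuous and concave in $\lambda$. Under these conditions the minimax theorem of Sion (1958) permits $\min_\nu$ and $\sup_\lambda$ to be interchanged. So there is $\nu\in\mathcal M$, depending only on $\bar\mu$, such that

$$\sup_\lambda\{\lambda\bar\mu-\Psi_\nu(\lambda)\}=H(\bar\mu)<\infty.$$

Let $\xi$ have law $\nu$. Since $\Psi_\nu(\lambda)\le|\lambda|E\xi$, finiteness forces $E\xi\ge\bar\mu>\gamma\mu$. On $[0,\infty)$ the derivative $\Psi_\nu'$ increases strictly and continuously from $0$ towards $E\xi$. Hence $\Psi'_\nu(\lambda)=\gamma\mu$ for a unique $\lambda>0$.

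Put $\theta=\lambda\xi/\sqrt{1+\lambda^2\xi^2}$. Given $\xi$, let $Y=\pm\xi/\gamma$ with probabilities $(1\pm\theta)/2$. This defines $P_\mu$, measurably in $\mu$ because only countably many $\nu$ are used. We have $EY=\Psi_\nu'(\lambda)/\gamma=\mu$. Also $|Y-\mu|\le\xi/\gamma+\mu$, so (C2)(c) applies when $\mu\le(1-1/\gamma)y_0$. Finally,

$$1-\omega(\mu)=1-E(1+\lambda^2\xi^2)^{-1/2}=\lambda\Psi'_\nu(\lambda)-\Psi_\nu(\lambda)\le H(\bar\mu)\le H(t\mu).$$

To prove (12), note that $P_\mu$ and $P_{-\mu}$ are equivalent. Put

$$V_m=\tfrac12\log\frac{dP_{\mu_m}}{dP_{-\mu_m}},\qquad dQ_m=\frac{\sqrt{dP_{\mu_m}dP_{-\mu_m}}}{\omega(\mu_m)}.$$

Under $Q_m$ the variable $V_m$ is symmetric and $E\cosh V_m=1/\omega(\mu_m)$. Under $\bigotimes Q_m$ it follows that $E(\sum V_m)^2\le2D$. The left side of (12) equals $\prod\omega(\mu_m)\cdot E\exp(-|\sum V_m|)$. The product is at least $e^{-D}$, and Jensen's inequality bounds the expectation below by $e^{-\sqrt{2D}}$. ∎

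**Proposition 5.** *Let $t>1$, and let $J'\subset J$ be a cube on which $g\le tg_0$. For large $n$ there are finitely many cubes $U_v\subset J'$ and functions $\varphi_v$, as in Lemma 2(b), with the following property. Draw independent fair signs $\zeta_v$. Give $Y$ the conditional law $P_{\zeta_v\varphi_v(x)}$ for $x\in U_v$, and elsewhere any conditional law not involving these signs. Then, averaging over the signs,*

$$P\{\|\hat r_n-r\|<t^{-3}\rho_n\}\to0,$$

*uniformly over all estimates $\hat r_n$ and over the law used elsewhere.*

*Proof.* Put $\rho=\rho_n/t$ and $h=h(\rho)$. By (7) there is $f\in\mathcal F$ with

$$ng_0h^d\int H(\rho f)\le\ell_n/t.$$

Fix $R$ with $1+\eta_R\le t$, and let $\varphi(x)=t^{-2}\rho\,(f\chi_R)(x/h)$. For large $n$ this function belongs to $\Sigma$, and $\varphi(0)=t^{-3}\rho_n$. Place $M_n\ge ce^{\ell_n}$ disjoint cubes of side $2(R+R_0)h$ in $J'$. Let $\varphi_v$ be the translate of $\varphi$ to the centre $x_v$ of $U_v$.

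Let $D_v$ be the quantity in (12) formed from the values $\varphi_v(X_m)$ with $X_m\in U_v$. By Proposition 4 and Lemma 1,

$$1-\omega(\varphi(x))\le t^{-2}H(\rho f(x/h)).$$

Hence $ED_v\le(1+o(1))t^{-2}\ell_n$. For large $n$, $\sum_vD_v$ is a sum of independent variables with values in $[0,1]$. By Chebyshev's inequality it is at most $t^{-3/2}\ell_nM_n$ with probability tending to one. In that case at least $(1-t^{-1/2})M_n$ of the cubes have $D_v\le\ell_n/t$.

An estimate with error less than $t^{-3}\rho_n$ recovers every $\zeta_v$ as the sign of $\hat r_n(x_v)$. Given the design, the cubes provide independent two-point problems. By (12), the conditional probability that any rule solves them all is at most

$$\prod_v\Big(1-\tfrac12e^{-D_v-\sqrt{2D_v}}\Big)\le\exp\Big\{-c\,e^{\ell_n-\ell_n/t-\sqrt{2\ell_n}}\Big\}.$$

This tends to zero. ∎

## III. Main Results

Let $\underline r_n^{\,\alpha}$ and $\overline r_n^{\,\alpha}$ be the pointwise infimum and supremum of $\mathcal C_n(\alpha)$, both taken as $0$ if the region is empty. Let $\ell_n'$ be the value of $\ell_n$ obtained by putting $g_0=1$ in (4), and set $\alpha_n=\min(1/2,1/\ell_n')$. Our estimate is

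$$r_n^*=\tfrac12\big(\underline r_n^{\,\alpha_n}+\overline r_n^{\,\alpha_n}\big).$$

It depends on $\Sigma$ and $\mathcal M$, but not on $g$ or $J$.

**Theorem A.** *Suppose* (C1) *and* (C2) *hold, and define $\rho_n$ by* (2)–(4).

(i) *For every $t>1$,*

$$\lim_{N\to\infty}\sup_{P\in\mathcal P}P\{\|r_n^*-r\|>t\rho_n\text{ for some }n\ge N\}=0.$$

*In particular, $\limsup\|r_n^*-r\|/\rho_n\le1$ with probability one (w.p.1) under every $P\in\mathcal P$.*

(ii) *For every $t>1$,*

$$\lim_{n\to\infty}\inf_{\hat r_n}\sup_{P\in\mathcal P}P\{\|\hat r_n-r\|\ge\rho_n/t\}=1.$$

*Moreover, for every sequence of estimates there is a single $P\in\mathcal P$ under which $\limsup\|\hat r_n-r\|/\rho_n\ge1$ w.p.1.*

(iii) *For every $\alpha\in(0,1)$ and $P\in\mathcal P$,*

$$P\{\underline r_n^{\,\alpha}\le r\le\overline r_n^{\,\alpha}\text{ on }\mathbb R^d\text{ for all }n\}\ge1-\alpha,$$

$$\limsup\frac{\|\overline r_n^{\,\alpha}-\underline r_n^{\,\alpha}\|}{2\rho_n}\le1\quad\text{w.p.1.}$$

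*Proof.* Part (iii) follows from Propositions 1 and 2. For (i), note that $\alpha_n$ decreases to $0$. By Proposition 1, $r\in\mathcal C_n(\alpha_n)$ for all $n\ge N$ with probability at least $1-\alpha_N$. On this event the error of $r_n^*$ is at most half the diameter of the region. Proposition 2 applies because $\ell_n'=\ell_n+O(1)$.

The first assertion of (ii) follows from Proposition 5, with $Y=0$ outside the cubes $U_v$.

For the second, take $t_i\downarrow1$ and disjoint cubes $J_i\subset J$ on which $g\le t_ig_0$. Carry out the construction of Proposition 5 in each $J_i$, at increasing sample sizes $n_i$ for which the probability there is at most $2^{-i}$. Use independent signs throughout, and put $Y=0$ elsewhere. By Lemma 2(b), every choice of signs gives a member of $\mathcal P$. By the Borel–Cantelli lemma, w.p.1 we have $\|\hat r_{n_i}-r\|\ge t_i^{-3}\rho_{n_i}$ for all large $i$. Fubini's theorem provides one choice of signs for which this holds w.p.1. ∎

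Applying (ii) to the centre of a band shows that the width in (iii) cannot be reduced by a constant factor, uniformly over $\mathcal P$. This is so even if coverage is required at only one sample size at a time.

Uniform integrability cannot be omitted, for the reason found by Bahadur and Savage (1956). Suppose (b) fails. Then there is a small $\mu>0$ such that, for every $T$, truncating and thinning some $\frac12\xi1\{\xi>T\}$ gives a response with mean $\mu$. This response is admissible by (c), and it is nonzero with probability at most $2\mu/T$. So $r\equiv\mu$ cannot be distinguished from $r\equiv0$ uniformly over the class.

We now evaluate $\rho_n$ for the moment class $\mathcal M_s=\{\nu:\int y^s\,d\nu\le\sigma^s\}$.

**Theorem B.** *Suppose* (C1) *holds and $\mathcal M=\mathcal M_s$, where $s>1$. Put*

$$q=\frac s{s-1},\quad\kappa=\frac{2-s}{\{s(2-s)\}^{q/2}}\quad\text{if }s<2;\qquad q=2,\quad\kappa=\frac12\quad\text{if }s\ge2.$$

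*Let $A=\inf_{\mathcal F}\int|f|^q$, which equals $\int(1-|y|^\beta)_+^q\,dy$ when $\beta\le1$. Then the minimax error of Theorem A satisfies*

$$\rho_n\sim\left\{\frac{d\,\sigma^qL^{d/\beta}}{(\beta q+d)\,\kappa A\,g_0}\cdot\frac{\log n}{n}\right\}^{\beta/(\beta q+d)}. \tag{13}$$

*Proof.* For $s\ge2$, Jensen's inequality gives $\Psi(\lambda)=\sqrt{1+\sigma^2\lambda^2}-1$. Hence $H(\mu)\sim\mu^2/(2\sigma^2)$ as $\mu\to0$.

For $s<2$, the ratio $(\sqrt{1+u^2}-1)/u^s$ is largest at the point $u_*$ where $\sqrt{1+u_*^2}=1/(s-1)$. Its value there is

$$c_s=(s-1)^{s-1}s^{-s/2}(2-s)^{1-s/2}.$$

Thus $\Psi(\lambda)\le c_s|\sigma\lambda|^s$. For small $\lambda$, equality is attained by a law on the two points $0$ and $u_*/|\lambda|$. For small $\mu$ it follows that

$$H(\mu)=q^{-1}(sc_s)^{1-q}|\mu/\sigma|^q=\kappa|\mu/\sigma|^q.$$

In both cases $I(\rho)\sim\kappa A\sigma^{-q}L^{-d/\beta}\rho^{q+d/\beta}$. Then (4) gives $\ell_n\sim d\log n/(\beta q+d)$, and (13) follows. ∎

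For $s\ge2$, $d=1$ and $g_0=1$, formula (13) gives the constant of Korostelev and Donoho. To first order, a bound on the conditional variance is therefore as useful as knowing that the errors are normal with that variance.

Other conditions are handled in the same way. Under $P(|\varepsilon|>y\mid X)\le(\sigma/y)^s$ with $1<s<2$, the Pareto law attains the supremum in (2). Formula (13) then holds with $\kappa=q^{-1}(sc)^{1-q}$, where $c=\int_0^\infty u^{1-s}(1+u^2)^{-1/2}du$.

Under $E\{|\varepsilon|\log(e+|\varepsilon|)\mid X\}\le\sigma$, we have $\Psi(\lambda)\sim\sigma\lambda/\log(1/\lambda)$ as $\lambda\downarrow0$. It follows that $\log(1/I(\rho))\sim\sigma/\rho$. Hence $\rho_n\sim\sigma/\log n$, whatever the smoothness and the dimension.

The next theorem shows how much of the model must be known in order to attain the rate.

**Theorem C.** *Suppose* (C1) *holds.*

(i) *Given $\Sigma$, $J$ and $g$, there are an estimate $\hat r_n$ and a constant $C_1=C_1(\beta,d)$ such that, for every $\mathcal M$ satisfying* (C2),

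$$\sup_{\mathcal P(\Sigma,\mathcal M)}P\{\|\hat r_n-r\|>C_1\rho_n\}\to0.$$

(ii) *Given $\mathcal M$ satisfying* (C2) *and a finite nested family of Hölder balls, one estimate satisfies $\limsup\|\hat r_n-r\|/\rho_n\le2$ w.p.1 in each of the corresponding classes.*

(iii) *Let $\beta_1<\beta_2$ and $1<s_2<s_1\le2$. Put $q_i=s_i/(s_i-1)$ and $\mathcal P_i=\mathcal P(\Sigma(\beta_i,L_i,B),\mathcal M_{s_i})$. For some $c>0$ and all large $n$, every estimate satisfies*

$$\sup_{\mathcal P_1\cup\mathcal P_2}P\{\|\hat r_n-r\|\ge c\,n^{-\beta_1/(\beta_1q_2+d)}\}\ge\tfrac14.$$

*This error exceeds the minimax errors of both classes by a power of $n$.*

*Proof.* (i) Let $J^+$ be a cube containing $J$ in its interior, on which $g\ge g_0/2$. Put $\mu_j=L2^{-j\beta}$. For each cube $Q\subset J^+$ of level $j$ with $N_Q>0$, set

$$\lambda_Q=\frac j{N_Q\mu_j},\qquad T_Q(f)=\sum_{X_m\in Q}\psi\{\lambda_Q(Y_m-f(X_m))\}.$$

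Say that $f$ *passes level $j$* if $|T_Q(f)|\le(d+2)j$ for all these cubes. Let $\hat r_n$ be a member of $\Sigma$ which passes levels $1,\dots,j$ for the largest possible $j\le n$.

Fix $\mathcal M$. Let $j_n$ be the largest $j$ with $\mu_j\ge K\rho_n$, where $K>1$ is a constant. For large $n$ we have $j_n\le2\ell_n\le n$. As in Proposition 2, with probability tending to one each cube of level $j_n$ in $J^+$ has $N_Q\ge ng_0|Q|/4$, and at least half its points have $|\varepsilon_m|\le T$, for a suitable constant $T$.

The bound on $N_Q$ passes to coarser levels. By (6) and (7), if $K=K(\beta,d)$ is large, then for $j\le j_n$

$$N_QH(\mu_j)\ge c\,ng_0I(K\rho_n)\ge cK^2\ell_n>j. \tag{14}$$

So some $\lambda>0$ has $\lambda\mu_j-\Psi(\lambda)>j/N_Q$. This forces $\lambda\ge\lambda_Q$ and $\Psi(\lambda)\le\lambda\mu_j$. By convexity, $N_Q\Psi(\lambda_Q)\le j$.

Given the design, (9) and Markov's inequality applied to $\cosh T_Q(r)-1$ yield

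$$P\{|T_Q(r)|>(d+2)j\}\le\frac{\exp\{N_Q\Psi(\lambda_Q)\}-1}{\cosh\{(d+2)j\}-1}.$$

The sum over the cubes of level $j$ is at most $Ce^{-j}$. For fixed $j$ it tends to zero, because $\Psi(\lambda)=o(\lambda)$. By dominated convergence, $r$ passes levels $1,\dots,j_n$ with probability tending to one. When it does, so does $\hat r_n$.

Suppose now that $\|\hat r_n-r\|\ge2\rho$, where $\rho=K'\mu_{j_n}$. Apply parts (c) and (a) of Lemma 2 to $(\hat r_n-r)/2$, with $b=h(\rho)$. They give a ball in $J^+$, of radius $c(\beta,d)h(\rho)$, on which $\hat r_n-r$ has constant sign and modulus at least $\rho$. If $K'$ is large, the ball contains a cube $Q$ of level $j_n$.

By (14), $\lambda_Q\le H(\mu_{j_n})/\mu_{j_n}\to0$. The mean value theorem therefore gives

$$|T_Q(\hat r_n)-T_Q(r)|\ge(\tfrac12-o(1))N_Q\lambda_Q\rho=(\tfrac12-o(1))K'j_n.$$

This is impossible if $K'>4(d+2)$. Since $\mu_{j_n}\le2^\beta K\rho_n$, part (i) follows.

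(ii) Let $\alpha_n$ be the largest of the levels attached to the given balls. Choose $\hat r_n$ with $Z_n(\hat r_n)\le1/\alpha_n$ from the smallest ball where this is possible. If $r\in\Sigma$, then w.p.1 both $r$ and $\hat r_n$ eventually lie in the region $\mathcal C_n(\alpha_n)$ belonging to $\Sigma$. Now apply Proposition 2.

(iii) For small $\delta$, take a nonnegative $\varphi\in\Sigma(\beta_1,L_1,B)$ of height $\delta$, supported on a subset of $J$ of volume $O(\delta^{d/\beta_1})$. Under the first law let $Y=\varphi(X)+G$, where $G$ is an independent $N(0,\sigma^2/4)$ variable. This law belongs to $\mathcal P_1$.

Under the second law, replace $\varphi(X)$ by $-\varphi(X)(1-\pi)/\pi$ with probability $\pi=(4\delta/\sigma)^{q_2}$. The regression function is now zero, and the conditional $L_{s_2}$ norm of the error is at most $\delta+\sigma/4+\sigma/2\le\sigma$. This law belongs to $\mathcal P_2$.

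The two samples differ in total variation by at most $Cn\delta^{q_2+d/\beta_1}$. Choose $\delta$ to make this bound $1/2$. Then under one of the two laws the error is at least $\delta/2$ with probability at least $1/4$. The last assertion follows from (13), since $q_2+d/\beta_1$ exceeds both $q_1+d/\beta_1$ and $q_2+d/\beta_2$. ∎

Finally, call an estimate *linear* if it has the form $\sum_mW_m(x)Y_m$, with weights depending only on $x$ and the design. This includes (1) and local polynomial estimates, when their bandwidths do not depend on the responses.

**Theorem D.** *Suppose* (C1) *holds, $\mathcal M=\mathcal M_s$ with $s>1$, and $a>\beta(1-1/s)/(\beta+d)$. No sequence of linear estimates satisfies $\sup_{\mathcal P}P\{\|\hat r_n-r\|\ge n^{-a}\}\to0$. In particular, linear estimates miss the rate* (13) *by a power of $n$ whenever $s<2+d/\beta$.*

*Proof.* Suppose otherwise, and put $\delta=n^{-a}$. Choose $s'>s$ with $a>\beta(1-1/s')/(\beta+d)$. By Lemma 2(b), $\Sigma$ contains all signed sums of $M\ge c\delta^{-d/\beta}$ bumps of height $2\delta$, supported in disjoint cubes $U_v\subset J$.

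First take these functions with zero errors. For a set of designs of probability tending to one, more than half the sign vectors give an error less than $\delta$. For each $v$, two of these vectors differ only at $v$. Subtracting the two estimates at the peak of that bump gives $\sum_{X_m\in U_v}\|W_m\|\ge1/2$. By Hölder's inequality,

$$\sum_m(\|W_m\|/\delta)^{s'}\ge n^{1-s'}\{M/(2\delta)\}^{s'}\to\infty.$$

Now take $r=0$ and symmetric errors, independent of the design, with $P(|\varepsilon|>y)=\min\{1,(c_0/y)^{s'}\}$. These are admissible for small $c_0$. By the last display, $\max_m\|W_m\||\varepsilon_m|>\delta$ with probability tending to one. Reversing the sign of the maximizing error changes the estimate by more than $2\delta$ in norm. Hence $P\{\|\hat r_n\|>\delta\}\ge1/2-o(1)$, a contradiction. ∎

To compare with Mack and Silverman, take $d=1$ and $\beta=2$. For $s>5/2$ their theorem brings the kernel estimate arbitrarily close to the exponent $2/5$, under their smoothness conditions. For $2\le s<5/2$ no linear estimate can do this over $\mathcal P$, yet $r_n^*$ attains the rate $(\log n/n)^{2/5}$ with the Gaussian constant. For $1<s<2$ the best rate is $(\log n/n)^{2(s-1)/(3s-1)}$, with the constant in (13), whereas the exponent of a linear estimate cannot exceed $2(s-1)/(3s)$.
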